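# Edge-Connectivity Augmentation over the Entire Range with Forbidden Pairs: Exponentially Many Break Points

Claude

*Autonomous unpublished manuscript*

**Abstract** For an edge-weighted undirected graph $G$ with $n$ vertices, let $\Lambda(k)$ be the least cost of real-valued weight increases that make $G$ $k$-edge-connected. If all vertex pairs have the same price, then $\Lambda$ has at most $n$ break points, and Nagamochi and Ibaraki describe optimal solutions for all $k$ by $O(n\log n)$ cycles. This paper shows how far a description with polynomially many linear pieces can be extended. Suppose that each vertex lies in at most $\Delta\le n-2$ forbidden pairs and that all other pairs have price 1. We prove that the largest possible number of break points is $\Omega(n2^{\Delta/9})$ and $O(n2^{56\Delta})$, so it is polynomial exactly when $\Delta=O(\log n)$. We also show that $2^{\Omega(n)}$ break points can occur if existing edges have price 1 and new edges have any price $\gamma\ne1$. For $\gamma>1$, this happens in weighted planar graphs of treewidth at most 3, and also in unweighted simple graphs of bounded degree.

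## 1 Introduction

Consider an undirected graph $G=(V,E,c_G)$ with $n=|V|\ge2$ and nonnegative real edge weights $c_G$. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$. We write $d_G(X)$ for the weight of the edges leaving $X$, and call $G$ *$k$-edge-connected* if $d_G(X)\ge k$ for all cuts $X$.

Every pair $e$ of distinct vertices has a *price* $p(e)\in(0,+\infty]$, the cost of adding one unit of weight to $e$. Pairs of infinite price are *forbidden*, and the others are *allowed*. We always assume that the allowed pairs form a connected graph on $V$. Let $\Lambda_{G,p}(k)$ be the minimum cost of making $G$ $k$-edge-connected by adding nonnegative real weights to allowed pairs. This function is convex and piecewise linear. A *break point* is a value $k>0$ at which its slope changes.

The case $p\equiv1$ is well understood. The min-max formula of Cai and Sun [3] and Frank [7] expresses $2\Lambda_{G,1}(k)$ as the maximum of $\sum_i(k-d_G(X_i))$ over families of disjoint cuts, so there are at most $n$ break points. Nagamochi, Shiraki and Ibaraki [10] computed the whole function in $O(n|E|+n^2\log n)$ time. Within the same time, Nagamochi and Ibaraki [9] obtained optimal solutions for all $k$ from $O(n\log n)$ cycles, each added at a constant rate while $k$ runs through a range. For the integer version, Benczúr [1] divided a nested sequence of optimal solutions into $O(n)$ groups of essentially equal increments. For a single target and polynomially bounded integer weights, Cen, Li and Panigrahi [5] gave a randomized near-linear time algorithm.

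It is remarked in [9] that the method also accommodates bounds on the weight added at each *vertex*. We ask what happens under restrictions on *pairs*. If a family of optimal solutions is affine in $k$ on each of some ranges, as in [9], then every break point is an end of a range. The number of break points therefore limits all such descriptions, even those that replace cycles by arbitrary graphs or allow added weight to be withdrawn.

Let $B(n,\Delta)$ be the maximum number of break points over instances with $n$ vertices and prices in $\{1,+\infty\}$ in which each vertex lies in at most $\Delta$ forbidden pairs.

**Theorem 1** *For all integers $n\ge2$ and $0\le\Delta\le n-2$,*
$$\frac{n-\Delta}{48}\,2^{\Delta/8}\ \le\ B(n,\Delta)\ \le\ n\,2^{56\Delta+4}.$$
*The lower bound holds even when $G$ is a weighted tree of height at most two.*

Since $n-\Delta\ge n/(\Delta+1)$, the lower bound is $\Omega(n2^{\Delta/9})$. Thus both the factor $n$ and the single-exponential dependence on $\Delta$ are correct.

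The model of [9] charges equally for strengthening an edge and for creating one. Let $\Lambda_G^\gamma$ denote the function obtained when pairs in $E$ have price 1 and all other pairs have price $\gamma$. The next result shows that $\gamma=1$ is the only price for which the worst case is subexponential.

**Theorem 2** *Let $N\ge6$ be an integer.*

(i) *There is a planar graph $G$ of treewidth at most 3, with $8N+2$ vertices and positive integer weights of $O(N)$ bits, such that $\Lambda_G^\gamma$ has at least $2^{N-1}$ break points for every $\gamma\in(1,+\infty]$.*

(ii) *There is a graph $G$ with $8N+2$ vertices and positive integer weights of $O(N)$ bits such that $\Lambda_G^\gamma$ has at least $2^{N-1}$ break points for every $\gamma\in(0,1)$.*

For $\gamma=+\infty$, the treewidth in (i) cannot be lowered. We deduce from a theorem of Chen, Ding and Zang [6] that treewidth at most 2 then permits at most $2n-2$ break points. On the other hand, if planarity and the treewidth bound are dropped, no weights are needed at all.

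**Theorem 3** *For every integer $N\ge6$, there is a simple graph $G$ with $O(N)$ vertices, maximum degree at most 30 and $c_G\equiv1$ such that $\Lambda_G^\gamma$ has at least $2^{N-1}$ break points in the interval $(22,24)$ for every $\gamma\in(1,+\infty]$.*

Exponential lower bounds are classical for parametric linear programs and minimum cost flows; see Zadeh [14], Murty [8] and Carstensen [4]. Those constructions choose costs and other data of exponential size, whereas we have only two prices and, in Theorem 3, no weights. For cut linear programs, the closest result known to us is Pritchard's construction of extreme points with exponentially large denominators [11], which concerns a single target.

Several of our devices are borrowed. The heavy spanning tree and the replacement of vertices by cliques appear in the hardness proof of [11]. Repeated folding of an interval was used by Ben-Tal and Nemirovski [2] and Yarotsky [13]. Průša and Werner [12] simulated arithmetic, including the generation of small constants by halving, inside a different combinatorial linear program. What we add is a realization of folding by cut constraints whose requirements all rise at the same rate, a way to run through this construction repeatedly without forbidding more pairs, and the upper bound in terms of $\Delta$.

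## 2 Preliminaries

Fix a vertex $r\in V$. For weights $z\ge0$ on the allowed pairs, let $d_z(X)$ be the total weight of the pairs separated by $X$. Then $\Lambda_{G,p}(k)$ is the minimum of $\sum_ep(e)z(e)$ subject to $d_z(X)\ge k-d_G(X)$ for all cuts $X\subseteq V-r$. By duality,
$$\Lambda_{G,p}(k)=\max\Big\{\sum_Xy_X(k-d_G(X))\ \Big|\ y\ge0,\ \sum_{X\text{ separates }e}y_X\le p(e)\text{ for all allowed }e\Big\}.\tag{1}$$

The feasible region of (1) is a polytope independent of $k$. Hence, if $k>0$ is not a break point and $y$ is optimal at $k$, the slope at $k$ equals $\sum_Xy_X$. If all finite prices are 1, this slope lies in $[0,n-1]$, as one sees by adding the constraints of a spanning tree of allowed pairs.

Our examples have the following form. Let $T$ be a tree on $V$ with root $r$. For $v\ne r$, let $e_v$ be the edge from $v$ to its parent, and let $X_v$ consist of $v$ and its descendants. Each $v\ne r$ has a *demand* $D_v(t)=t+\beta_v$, where $\beta_v$ is a constant and $t$ ranges over a bounded interval $J$.

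Take any edge set $E\supseteq E(T)$, and let $\nu_v$ be the number of edges of $E-E(T)$ leaving $X_v$. Give weight 1 to the edges of $E-E(T)$, and put
$$c_G(e_v)=K-\beta_v-\nu_v,\tag{2}$$
where the integer $K$ is so large that
$$2c_G(e_v)\ge K+t>0\qquad(v\ne r,\ t\in J).\tag{3}$$
Given lengths $y_v\ge0$ for the edges $e_v$, let $\operatorname{dist}(e)$ be the distance in $T$ between the two vertices of a pair $e$. The *depth* of a vertex is its distance from $r$.

**Lemma 1** *Let $t\in J$. Suppose that weights $z\ge0$ on allowed pairs and lengths $y\ge0$ satisfy the following conditions.*

(i) *$d_z(X_v)\ge D_v(t)$ for all $v\ne r$, with equality if $y_v>0$.*

(ii) *$\operatorname{dist}(e)\le p(e)$ for all pairs $e$, with equality if $z(e)>0$.*

*Then $\Lambda_{G,p}(K+t)=\sum_ep(e)z(e)$.*

**Proof:** By (2), we have $K+t-d_G(X_v)=D_v(t)$. A cut in $V-r$ other than the sets $X_v$ is crossed by at least two edges of $T$, so it has size at least $K+t$ by (3). Thus $z$ is feasible. Assigning $y_v$ to $X_v$ gives a feasible solution of (1), and the two solutions satisfy complementary slackness. □

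**Lemma 2** *Suppose that some vertices have nonnegative values of total $F$, and are divided into groups, each of total value at most $F/2$. Then weight $F/2$ can be distributed over pairs joining different groups so that the weight incident to each vertex equals its value.*

**Proof:** Represent the values by arcs that partition a circle of circumference $F$, keeping each group consecutive. With finitely many exceptions, antipodal points belong to different groups. Give $(u,v)$ a weight equal to the length of the part of the arc of $u$ that is antipodal to the arc of $v$. □

## 3 Simulating a Circuit

### 3.1 Circuits

We write $x^+=\max\{x,0\}$. A *circuit* is an acyclic arrangement of gates and directed wires. Each wire has a *value* depending on $t\in J$. A wire that enters a gate is *inner*, and any other wire is an *output*. There are three kinds of gates.

- A *source* has no entering wire and one leaving wire, which is inner and has value $t+1$.
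- A *comparator* has a constant $c$ and two entrances. If the wires at these entrances have total values $I$ and $I'$, put $\theta=I-I'-c$. Two wires leave the gate, with values $(-\theta)^+$ and $\theta^+$. They must enter the same halver.
- A *halver* has a constant $c$ and a possibly empty list of *drains*. A drain with threshold $\tau$ has value $(t-\tau)^+$. Two wires leave the gate, each with value $f=(I+c-S)/2$, where $I$ and $S$ are the total values of its entering wires and its drains.

We impose two further conditions. All wire values must be nonnegative on $J$. Also, if one wire leaving a halver enters a comparator, the other must be an output. Let $F(t)$ be the total value of the outputs.

### 3.2 The tree of a circuit

Put $g=t+M$ for a constant $M$. We now define a tree $T$, its demands, some pairs called *links*, and weights $z_t$. The root $r$ belongs to no gate.

A source consists of one child $\sigma$ of $r$, with demand $t+1$. Its wire starts at $\sigma$.

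A comparator consists of two children $a,a'$ of $r$, with demands $g+c$ and $g$. Wires at the first entrance end at $a$, and those at the second end at $a'$. The wire of value $(-\theta)^+$ starts at $a$, and that of value $\theta^+$ starts at $a'$. There is one link, with
$$z_t(a,a')=g-I'-\theta^+.\tag{4}$$

A halver consists of two children $b,w$ of $r$, four children $u,u',q,q'$ of $w$, and one further child of $w$ for each drain. We identify a drain with its vertex. The demand is $g+c$ for $w$, is $t-\tau$ for a drain with threshold $\tau$, and is $g$ for the other five vertices. Entering wires end at $b$, and the leaving wires start at $u$ and $u'$. There are four links, with
$$z_t(u,u')=g-f,\qquad z_t(b,q)=z_t(b,q')=\frac{g-I}{2},\qquad z_t(q,q')=\frac{g+I}{2}.\tag{5}$$

Each inner wire is now a pair of vertices, and $z_t$ assigns its value to this pair. We take $M$ so large that (4) and (5) are nonnegative on $J$.

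The drains and the starting vertices of outputs are called *open*. Each has the value of its drain or output. A *completion* of $z_t$ adds incident weight at each open vertex equal to its value. Every pair used for this must join an open vertex either to an open vertex of another gate or to a vertex belonging to no gate.

**Lemma 3** *Every completion $z$ of $z_t$ satisfies $d_z(X_v)=D_v(t)^+$ for drains $v$, and $d_z(X_v)=D_v(t)$ for all other gate vertices $v$. Moreover, $\sum_ez_t(e)+F(t)/2$ is affine in $t$.*

**Proof:** For a source, a drain, or one of $a',b,u,u',q,q'$, the first claim is read directly from the definitions. For $a$, the weight is
$$I+(-\theta)^++g-I'-\theta^+=g+I-I'-\theta=g+c.$$
The weight leaving $X_w$ is $(g-I)+2f+S=g+c$.

Every link and inner wire joins two leaves of $T$ that are not drains. Adding the equations for all such leaves shows that $2\sum_ez_t(e)+F(t)$ is the sum of their demands, which is affine. □

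**Lemma 4** *Let $t\in J$ and $0<\varepsilon\le1/2$, where $\varepsilon=1/4$ if there are drains. Then there are lengths $y\ge0$ with the following properties.*

(i) *Every link or inner wire $e$ has $\operatorname{dist}(e)\le1$, with equality if $z_t(e)>0$.*

(ii) *Every vertex has depth at most $1/2+\varepsilon$, with equality at the start of each output.*

(iii) *Every drain $v$ has depth at most $1/4$. Its depth is $1/4$ if its value is positive, and $y_v=0$ otherwise.*

**Proof:** We process the gates in reverse topological order and give each wire a label $\mu\in[-\varepsilon,\varepsilon]$. Outputs have label $\varepsilon$. We maintain two properties: an inner wire with label $\mu$ ends at depth $1/2-\mu$, and only wires entering comparators can have negative labels.

Consider a halver whose wires leaving $u,u'$ have labels $\mu,\mu'$, and put $x=(\mu+\mu')/2$. If one label is negative, the other is $\varepsilon$. Hence $0\le x\le\varepsilon$. Give all entering wires the label $x$, and set
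$$y_w=x,\quad y_b=\tfrac12-x,\quad y_q=y_{q'}=\tfrac12,\quad y_u=\tfrac12+\mu-x,\quad y_{u'}=\tfrac12+\mu'-x.$$
These lengths are nonnegative because $|\mu-x|=|\mu'-x|\le\varepsilon$. All four links have distance 1. The depths of $u,u'$ are $1/2+\mu$ and $1/2+\mu'$. Thus an inner wire starting there has distance 1, and an output starts at depth $1/2+\varepsilon$. A drain receives length $1/4-x\ge0$ if its value is positive, and length 0 otherwise.

For a comparator, let $x$ be the number just defined at the halver that it feeds. Put $\alpha=x$ if $\theta\ge0$, and $\alpha=-x$ otherwise. Set $y_a=1/2-\alpha$ and $y_{a'}=1/2+\alpha$. Wires ending at $a$ and $a'$ receive labels $\alpha$ and $-\alpha$, respectively. The link has distance 1. The wires leaving $a$ and $a'$ have distances $1-x-\alpha$ and $1-x+\alpha$. Both are at most 1, and a wire of positive value has distance exactly 1.

For a source whose wire has label $\mu$, set $y_\sigma=1/2+\mu$. All the bounds on depths follow from these formulas. □

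### 3.3 The folding circuit

The circuit $\mathcal C_N$ has a source, comparators $A_1,\dots,A_N$ and halvers $H_1,\dots,H_N$, with no drains and with $J=[-1,1]$. Every comparator has constant 1, and $H_i$ has constant $2-2\cdot4^{-i}$.

The source feeds the first entrance of $A_1$. Both wires of $A_i$ enter $H_i$. For $i<N$, one wire of $H_i$ feeds the first entrance of $A_{i+1}$, and the other is an output. Both wires of $H_N$ are outputs.

Let $\theta_i$ be the quantity $\theta$ at $A_i$. Then $\theta_1=t$ and
$$\theta_{i+1}=|\theta_i|/2-4^{-i}.\tag{6}$$
We use (6) also to define $\theta_{N+1}$. By induction $|\theta_i|\le4^{1-i}$, so the wires leaving $H_i$ have value $1+\theta_{i+1}\in[3/4,5/4]$. Let $\Phi(\theta_1)$ be the total value of the outputs of $H_1,\dots,H_N$.

**Lemma 5** *The function $\Phi$ is nondifferentiable at $2^{N-1}$ or more points of $(-1,1)$.*

**Proof:** Up to an additive constant,
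$$\Phi=\tfrac12\sum_{i<N}|\theta_i|+|\theta_N|.$$
The numbers $\xi_i=4^{i-1}\theta_i$ satisfy $\xi_{i+1}=2|\xi_i|-1$. By induction, $[-1,1]$ splits into $2^{N-1}$ equal intervals, each of which $\xi_N$ maps affinely onto $[-1,1]$.

At the midpoint of such an interval we have $\xi_N=0$. No earlier $\xi_i$ vanishes there, since $0$ is followed by $-1,1,1,\dots$. Hence all $|\theta_i|$ with $i<N$ are affine near the midpoint, while $|\theta_N|$ changes slope. □

## 4 Lower Bounds

### 4.1 Two prices

**Proof of Theorem 2:** Take the tree of $\mathcal C_N$ with $M=4$. It has $8N+2$ vertices. Let $P$ consist of the links, the inner wires, and the pairs joining $r$ to the open vertices. No pair of $P$ is an edge of $T$.

(i) Define $G$ by (2) with $E=E(T)\cup P$. This graph does not depend on $\gamma$. Given $\gamma>1$ and $t\in J$, apply Lemma 4 with
$$\varepsilon=\frac{\min\{\gamma,2\}-1}{2}.$$
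Every pair in $E$ has distance at most 1, and every other pair has distance at most $1+2\varepsilon\le\gamma$.

If $\gamma\ge2$, complete $z_t$ by joining each open vertex to $r$. These pairs have distance and price 1.

If $\gamma<2$, complete $z_t$ by Lemma 2, grouping the open vertices by halver. This is possible because each group has value at most $5/2$, while $F(t)\ge3(N+1)/4>5$. The pairs used lie outside $E$ and have distance $1+2\varepsilon=\gamma$.

In both cases, the completion costs an additional $(1/2+\varepsilon)F(t)$. By Lemmas 3 and 4, Lemma 1 applies and gives
$$\Lambda_G^\gamma(K+t)=(\text{an affine function of }t)+\varepsilon F(t).\tag{7}$$
Since $F=\Phi$, Lemma 5 yields $2^{N-1}$ break points.

The blocks of $G-r$ are single edges, the triangles $aa'b$ and $wuu'$, and the four-cycles $bqwq'$ with chord $qq'$. Thus $G-r$ is outerplanar, and $G$ is planar with treewidth at most 3. We can take $K=O(N^2)$. Multiplying all weights by $4^N$ makes them integers of $O(N)$ bits and only rescales the function.

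(ii) Define $G$ by (2), now with $E$ consisting of all pairs outside $P$. After all prices are divided by $\gamma$, the pairs of $P$ have price 1 and all others have price $\gamma'=1/\gamma>1$. These are the prices in (i) for $\gamma'$, except that the edges of $T$ have become more expensive. The solutions in (i) put no weight on those edges, so they still satisfy Lemma 1. We obtain $2^{N-1}$ break points and scale the weights as before. □

### 4.2 Unweighted graphs

The fractional constants of $\mathcal C_N$ can be produced by the circuit itself.

**Proof of Theorem 3:** Add halvers $R_1,\dots,R_{2N}$, each with constant 2, and let one wire of $R_j$ enter $R_{j+1}$ for $j<2N$. The wires leaving $R_j$ then have value $2-2^{1-j}$. Let the second wire of $R_{2i}$ enter $H_i$, and change the constant of $H_i$ to 0. All remaining new wires are outputs.

The values of the old wires are unchanged, so $F$ increases by a constant. Each new halver has total output at most 2. At every halver we have $I\le3$ and $f\le2$, so $M=4$ still suffices. The derivation of (7) therefore applies to this circuit. Call the resulting graph $G_0$. It has $n_0=20N+2$ vertices.

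All $\beta_v$ are now integers between 1 and 6, and $\nu_v\le5$. Hence (3) holds with $K=23$. For every $\gamma>1$, the function $\Lambda_{G_0}^\gamma$ thus has at least $2^{N-1}$ break points in $(22,24)$. The weights of $G_0$ are integers between 1 and 22, and every vertex other than $r$ has at most six neighbors.

Replace each $v\ne r$ by a clique $Q_v$ on 25 vertices. Replace $r$ by the 12th power $Q_r$ of a cycle on $25n_0$ vertices. All these graphs are 24-regular and 24-edge-connected. Replace each edge $(u,v)$ of weight $\omega$ by a matching of $\omega$ edges between $Q_u$ and $Q_v$, using each vertex of $Q_r$ at most once overall. The resulting unweighted graph $G$ is simple, has $O(N)$ vertices, and has maximum degree at most 30.

A cut that splits some $Q_v$ has size at least 24. The other cuts correspond to cuts of $G_0$ of the same size. Also, the cheapest pair between $Q_u$ and $Q_v$ has the price of $(u,v)$ in $G_0$. Therefore $\Lambda_G^\gamma(k)=\Lambda_{G_0}^\gamma(k)$ for $k\le24$. □

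### 4.3 Forbidden pairs

We now use drains to make $\theta_1$ travel repeatedly across $[-1,1]$. The point is that drains need no forbidden pairs.

**Lemma 6** *Let $N,L\ge1$ and $n\ge8N+17+2L$. There is an instance on $n$ vertices with at least $L2^{N-1}$ break points in which $G$ is a tree of height two, the prices are in $\{1,+\infty\}$, and all forbidden pairs lie within a set of $8N+18$ vertices.*

**Proof:** Let $J=[0,4L]$. In $\mathcal C_N$, replace the source by two halvers $H,H'$ with constant $8L^2$ and no entering wires. One wire of $H$ feeds the first entrance of $A_1$, and one wire of $H'$ feeds the second. Their other wires are outputs.

Give $H'$ one drain with threshold 0. For $j=1,\dots,L-1$, add two drains with threshold $4j$, to $H$ if $j$ is odd and to $H'$ if $j$ is even. Add drains with threshold $4L$ to $H$ until there are $n-8N-18$ drains in all. These last drains have value 0 on $J$.

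Let $S_H$ and $S_{H'}$ be the total drain values at $H$ and $H'$, and put $S^*=S_H+S_{H'}\le8L^2$. Then
$$\theta_1=(S_{H'}-S_H)/2-1.$$
For $j=0,\dots,L-1$, this function has slope $(-1)^j/2$ on $[4j,4j+4]$ and maps that interval onto $[-1,1]$. In particular, all wire values are nonnegative.

To the tree of this circuit, add children $s_1,s_2,s_3$ of $r$ and children $s_4,s_5$ of $s_3$, all with demand $g$. There are now $8N+18$ vertices other than drains. Increase $M$, if necessary, so that $g\ge S^*+F$ on $J$. Define $G$ by (2) with $E=E(T)$.

Complete $z_t$ by joining the starts of outputs to $s_3$ and the drains to $s_1$. Then add five links with weights
$$z(s_1,s_2)=\frac{g-S^*+F}{2},\qquad z(s_1,s_3)=\frac{g-S^*-F}{2},$$
$$z(s_2,s_4)=z(s_2,s_5)=\frac{g+S^*-F}{4},\qquad z(s_4,s_5)=\frac{3g-S^*+F}{4}.$$
These weights are nonnegative, and substitution gives $d_z(X_{s_i})=g$ for $i=1,\dots,5$.

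We allow the edges of $T$, all links, all inner wires, the pairs from starts of outputs to $s_3$, and every pair containing a drain. All other pairs are forbidden.

Take the lengths of Lemma 4 with $\varepsilon=1/4$, and put
$$y_{s_1}=\tfrac34,\qquad y_{s_2}=y_{s_3}=\tfrac14,\qquad y_{s_4}=y_{s_5}=\tfrac12.$$
The five new links have distance 1. So do the pairs from starts of outputs to $s_3$, and the pairs from drains of positive value to $s_1$. All depths are at most $3/4$, and those of drains are at most $1/4$. Hence every edge of $T$ and every pair containing a drain has distance at most 1. By Lemma 1, $z$ is optimal.

Apart from affine terms, $z_t$ costs $-F/2$, the completion costs $F+S^*$, and the five links cost $-(3S^*+F)/4$. Therefore
$$\Lambda_{G,p}(K+t)=(\text{an affine function of }t)+\frac{F(t)+S^*(t)}4 .$$
On each interval $(4j,4j+4)$, both $S^*$ and the outputs of $H,H'$ are affine, and the rest of $F$ is $\Phi(\theta_1)$. Lemma 5 gives $2^{N-1}$ break points in each of these $L$ intervals. □

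**Proof of the lower bound in Theorem 1:** If $\Delta\ge25$, apply Lemma 6 with $N=\lfloor(\Delta-17)/8\rfloor$ and $L=\lfloor(n-\Delta)/2\rfloor$. Each vertex lies in at most $8N+17\le\Delta$ forbidden pairs. The bound follows from $L\ge(n-\Delta)/3$ and $2^{N-1}\ge2^{\Delta/8-4}$.

If $\Delta\le24$, it suffices to find at least $n/6$ break points without forbidden pairs. For $n=2$, take one edge of positive weight. For $n\ge3$, take a star with edge weights $n,n,n+1,\dots,2n-3$. For $k\le2n$ only the cuts around leaves matter, and their two largest deficiencies are equal. Lemma 2 gives $\Lambda_{G,1}(k)=\frac12\sum_{e\in E}(k-c_G(e))^+$ in this range, with $n-2$ break points. □

## 5 Upper Bounds

### 5.1 Denominators of slopes

An optimal dual solution may have $\Omega(n)$ nonzero entries. We show that they are all determined, through formulas with bounded coefficients, by only $4\Delta$ numbers.

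**Lemma 7** *Suppose that all prices are in $\{1,+\infty\}$ and each vertex lies in at most $\Delta$ forbidden pairs. Then every slope of $\Lambda_{G,p}$ is a rational number with denominator at most $2^{28\Delta+2}$.*

**Proof:** Fix $k>0$ that is not a break point.

*Step 1: A tree.* Among the optimal solutions of (1), choose one minimizing $\sum_Xy_X|X||V-X|$. Its support is laminar. Indeed, if two of its sets $X,Y$ intersect and neither contains the other, we can move a small equal amount from $X,Y$ to $X\cap Y,X\cup Y$. By submodularity of cut functions, this preserves feasibility and optimality, and it decreases the chosen sum.

Restrict (1) to this laminar family, and let $y$ be an optimal extreme point of the restricted program, with support $\mathcal L$. If $\mathcal L=\emptyset$, the slope is 0, so assume otherwise. Call an allowed pair *tight* if its constraint holds with equality. By extremality, $y$ is the only real vector supported on $\mathcal L$ that satisfies the equations of all tight pairs. In particular, a tight pair exists.

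Represent $\mathcal L\cup\{V\}$ by its inclusion tree, giving the edge above $X$ the length $y_X>0$. Place each vertex of $G$ at the smallest set containing it. Every leaf of the unrooted tree carries a vertex. The constraint of an allowed pair says that its distance in the tree is at most 1, and the slope is the total length of the tree.

Let $f_1,f_2$ be the ends of a longest path, and let $o$ be its midpoint. Subdivide an edge if necessary to make $o$ a node, and root the tree at $o$. Write $h(u)$ for the distance from $o$ to a node $u$, and $u\wedge v$ for the lowest common ancestor of $u$ and $v$. With $h(o)=0$ fixed, the remaining values of $h$ satisfy
$$h(u)+h(v)-2h(u\wedge v)=1\quad\text{whenever a tight pair is placed at }u,v,\tag{8}$$
$$h(f_1)=h(f_2).\tag{9}$$
They form the unique real solution of this system. Indeed, (8) determines the original edge lengths, and (9) determines the position of $o$ on a subdivided edge.

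*Step 2: A small core.* A node carrying a vertex is *far* if $h>1/2$ there, and *near* otherwise.

If a far node exists, then $f_1$ and $f_2$ are far, since they maximize $h$. They lie in different branches at $o$, so every far node is at distance greater than 1 from at least one of them. Fix one vertex at each of $f_1,f_2$. A vertex at a far node must form a forbidden pair with one of these two vertices. Hence there are at most $2\Delta$ far nodes.

The *core* consists of $o$, the far nodes, and the lowest common ancestors of pairs of far nodes. It has at most $4\Delta$ nodes besides $o$.

If $u,v$ in (8) are both near, then $h(u)=h(v)=1/2$ and $u\wedge v=o$. Replace that equation by the two equations $h(u)=1/2$ and $h(v)=1/2$. If there is no far node, the tree has diameter exactly 1, and we likewise replace (9) by $h(f_1)=1/2$ and $h(f_2)=1/2$. The new equations hold for $h$ and imply the old ones, so the solution is still unique.

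*Step 3: Eliminating the other nodes.* Consider an equation (8) with $u$ near and $v$ far, and put $a=u\wedge v$. If $a$ is outside the core, it is the lowest ancestor of $u$ (possibly $u$ itself) that has a far descendant. Otherwise a far descendant $v'$ of a lower ancestor would give $a=v\wedge v'$. In particular, if $u$ is in the core, then so is $a$.

Thus an equation with exactly one unknown outside the core has one of the forms
$$h(u)=\tfrac12,\qquad h(u)=1-h(v)+2h(a),\qquad h(u)=h(v)-1,\tag{10}$$
where the nodes on the right are in the core. An equation with two such unknowns has the form
$$h(u)-2h(a)=1-h(v),\tag{11}$$
where $v$ is far. Here $a$ is determined by $u$, and $a$ has a far descendant while $u$ has none. No equation has more than two unknowns outside the core.

The pairs $(u,a)$ in (11) therefore divide the nodes outside the core into disjoint stars, possibly single nodes, with the nodes $a$ as centers. Each star has a node that occurs in an equation (10). Otherwise, adding 1 to $h$ at its center and 2 at its leaves would give a second solution.

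Start at such a node and follow at most two equations (11). This expresses each value of $h$ in the star as an affine function of the core values. All its coefficients, including the constant term, are multiples of $1/4$. The absolute values of its nonconstant coefficients sum to at most $2\cdot3+1=7$.

Substitute these expressions into the entire system and multiply by 4. We obtain an integer system in at most $4\Delta$ unknowns, whose coefficient rows have $\ell_1$-norm at most $4\cdot4\cdot7=112$. Its solution is unique, because every solution extends to one of the entire system.

By Cramer's rule and Hadamard's inequality, the core values have a common denominator $D\le112^{4\Delta}\le2^{28\Delta}$, where $D=1$ if no unknown remains. All values of $h$ are then multiples of $1/(4D)$, and so is the total length of the tree. □

**Proof of the upper bound in Theorem 1:** Put $Q=2^{28\Delta+2}$. The interval $[0,n-1]$ contains at most $1+(n-1)Q^2$ fractions with denominator at most $Q$. The slope strictly increases at each break point, so Lemma 7 gives $B(n,\Delta)\le nQ^2$. □

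### 5.2 Treewidth two

Chen, Ding and Zang [6] proved that the system
$$\tfrac12d_x(X)\ge1\ \text{ for all cuts }X,\qquad x\in\mathbb R^E,\quad x\ge0$$
is box-totally dual integral if $(V,E)$ is series-parallel. That is, after arbitrary rational bounds on the variables are added, minimizing an integer objective has an integer optimal dual solution whenever the optimum is finite.

**Corollary 1** *If $G$ is connected and has treewidth at most 2, then $\Lambda_G^{+\infty}$ has at most $2n-2$ break points.*

**Proof:** The function is the sum of the functions of the blocks of $G$, and a bridge contributes slopes 0 and 1. Every other block is series-parallel.

For such a block, assume first that $k>0$ and the weights are rational, and substitute $x=2(c_G+z)/k$. Applying [6] with the bounds $x\ge2c_G/k$ shows that the function of the block equals
$$\max\Big\{\frac k2\sum_Xy_X+\sum_ec_G(e)(\eta_e-1)\Big\}.$$
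The maximum is over nonnegative integer vectors $y,\eta$ with $\frac12\sum_{X\text{ separates }e}y_X+\eta_e\le1$ for all edges $e$ of the block. There are finitely many such vectors, so the formula extends to real data by continuity.

Hence all slopes of $\Lambda_G^{+\infty}$ are multiples of $1/2$. They lie in $[0,n-1]$, which proves the bound. □

## 6 Concluding Remarks

Between two consecutive break points, optimal solutions can be obtained by linear interpolation, and beyond the last one they can be taken along a ray. Theorem 1 thus shows that, with unit prices on allowed pairs, a description of the entire range by polynomially many linear pieces always exists exactly when $\Delta=O(\log n)$. We do not claim that these solutions are nested or that their increments are cycles.

Our lower bounds concern the entire range and real-valued increases. For one rational target and rational data, the problem is still a linear program solvable in polynomial time by minimum cut separation. The constants $1/8$ and $56$ in Theorem 1 have not been optimized, and the exact rate of growth in $\Delta$ remains open.

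## References

[1] A. A. Benczúr, *Parallel and fast sequential algorithms for undirected edge connectivity augmentation*, Math. Program., 84, 1999, 595–640.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26, 2001, 193–205.

[3] G.-R. Cai and Y.-G. Sun, *The minimum augmentation of any graph to a k-edge-connected graph*, Networks, 19, 1989, 151–172.

[4] P. J. Carstensen, *Complexity of some parametric integer and network programming problems*, Math. Program., 26, 1983, 64–75.

[5] R. Cen, J. Li and D. Panigrahi, *Edge connectivity augmentation in near-linear time*, STOC, 2022; arXiv:2205.04636.

[6] X. Chen, G. Ding and W. Zang, *The box-TDI system associated with 2-edge connected spanning subgraphs*, Discrete Appl. Math., 157, 2009, 118–125.

[7] A. Frank, *Augmenting graphs to meet edge-connectivity requirements*, SIAM J. Discrete Math., 5, 1992, 25–53.

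[8] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program., 19, 1980, 213–219.

[9] H. Nagamochi and T. Ibaraki, *Augmenting edge-connectivity over the entire range in $\tilde O(nm)$ time*, technical report; journal version in J. Algorithms, 30, 1999, 253–301.

[10] H. Nagamochi, T. Shiraki and T. Ibaraki, *Computing edge-connectivity augmentation function in $\tilde O(nm)$ time*, Tech. Rep. of Information Processing Society of Japan, AL-53-7, 1996.

[11] D. Pritchard, *k-edge-connectivity: approximation and LP relaxation*, WAOA, 2010; arXiv:1004.1917.

[12] D. Průša and T. Werner, *Universality of the local marginal polytope*, IEEE Trans. Pattern Anal. Mach. Intell., 37, 2015, 898–904.

[13] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94, 2017, 103–114.

[14] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Program., 5, 1973, 255–266.
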